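# Graphs of $N$-Rank Seven with Linear Split Rank and a Facet Requiring Exponentially Many Lift-and-Project Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral operators $N$ and $N_0$ of Lovász and Schrijver differ only in whether a matrix variable must be symmetric. Lipták and Tunçel conjectured that both need the same number of rounds to reach the stable set polytope of any graph. We show that one number can be constant while the other is linear. We construct $n$-node graphs of bounded degree with $N$-rank $7$ and $N_0$-rank at least $n/720$. One round of $N$ turns their clique relaxation into the stable set polytope, whereas a constant-factor gap survives $\Omega(n)$ rounds of all split cuts. Moreover, one facet follows from $O(n)$ cuts of the operator $N$, but deriving it exactly takes $2^{\Omega(n)}$ lift-and-project cuts, even when cuts may be reused.

**Keywords:** stable set problem, lift-and-project, split cuts, rank, integer programming

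**AMS Subject Classification:** 90C10, 90C27, 90C57

## 1 Introduction

Lift-and-project methods strengthen the linear programming relaxation of a 0,1 program by multiplying its constraints by variables and then linearizing. One may or may not require the linearizations of $x_ix_j$ and $x_jx_i$ to agree. This paper measures the effect of that choice on reaching the stable set polytope.

For a polytope $P\subseteq[0,1]^n$, let $K(P)$ be the cone generated by the vectors $(1,x)$ with $x\in P$. Let $M_0(P)$ be the set of square matrices $Y$, with columns $Y_0,\dots,Y_n$, such that

$$Y_{j0}=Y_{0j}=Y_{jj}\quad\text{and}\quad Y_j,\;Y_0-Y_j\in K(P)\qquad(j=1,\dots,n).$$

Let $M(P)$ consist of the symmetric members of $M_0(P)$. Lovász and Schrijver [15] defined

$$N_0(P):=\{x:Y_0=(1,x)\text{ for some }Y\in M_0(P)\},$$

and defined $N(P)$ from $M(P)$ in the same way.

For a graph $G$, let $\mathrm{STAB}(G)$ be its stable set polytope and $\alpha(G)$ its stability number. The relaxation $\mathrm{FRAC}(G)\subseteq[0,1]^{V(G)}$ is given by the edge inequalities $x_i+x_j\le1$. The relaxation $\mathrm{QSTAB}(G)$ is given by $x\ge0$ and $x(K)\le1$ for all cliques $K$. We write $N^k(G)$ and $N_0^k(G)$ for the results of $k$ rounds on $\mathrm{FRAC}(G)$. The *$N$-rank* $r(G)$ and the *$N_0$-rank* $r_0(G)$ are the least $k$ for which the respective polytope equals $\mathrm{STAB}(G)$.

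The first rounds always agree: $N(G)=N_0(G)$ [15]. Lipták and Tunçel [14] conjectured that all later rounds agree too. They also stated the weaker

*Rank Conjecture* [14]: $r(G)=r_0(G)$ for every graph $G$.

It holds for perfect graphs and several other classes [14], and for graphs on at most eight nodes [2]. Au and Tunçel [3] found seven-node graphs with $N^2(G)\ne N_0^2(G)$. They asked whether such differences can be enlarged until they affect the rank, and they proposed studying the gap

$$g_k(G):=\min\{\beta:\beta N^k(G)\supseteq N_0^k(G)\}.$$

We show that the ranks can be as far apart as constant and linear. This remains so when $N_0$ is replaced by a much stronger operator. For $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$, a *split cut* for $P$ is an inequality valid for both

$$P\cap\{x:\pi^Tx\le\pi_0\}\quad\text{and}\quad P\cap\{x:\pi^Tx\ge\pi_0+1\}.$$

All split cuts together define the *split closure* $\mathrm{SC}(P)$ [9]. They include the Chvátal–Gomory cuts. They also include the *lift-and-project cuts* [4], for which $\pi$ is a unit vector and $\pi_0=0$. The lift-and-project cuts define $N_0(P)$. An *$N$-cut* is an inequality valid for $N(P)$.

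A *derivation* of an inequality adds cuts one at a time until the system implies that inequality. Each cut may use the initial system and all earlier cuts.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$ of the form $60\cdot2^j$, some $n$-node graph $G$ of maximum degree $24$ has all of the following properties.*

*(a) $r(G)=7$ and $N(\mathrm{QSTAB}(G))=\mathrm{STAB}(G)$.*

*(b) $N_0^k(\mathrm{QSTAB}(G))\neq\mathrm{STAB}(G)$ for all $k<n/720$. In particular, $r_0(G)\ge n/720$.*

*(c) The inequality $x(V(G))\le\alpha(G)$ defines a facet, and it has a derivation from $\mathrm{FRAC}(G)$ with $O(n)$ $N$-cuts. Every derivation of it from $\mathrm{QSTAB}(G)$ by lift-and-project cuts uses at least $2^{cn}$ cuts. This bound also holds for split cuts whose vectors $\pi$ have at most $n/60$ nonzero entries.*

*(d) For every $k\le cn$, the set $\mathrm{SC}^k(\mathrm{QSTAB}(G))$ contains a point $x$ with $x(V(G))\ge(1+c)\alpha(G)$. In particular, $g_k(G)\ge1+c$ for $7\le k\le cn$.*

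Thus the Rank Conjecture fails, and so does every weakening of the form $r_0(G)\le f(r(G))\,n^{1-\varepsilon}$. The orders of growth are best possible, since $n$ rounds always suffice and any valid inequality can be derived with $2^n$ lift-and-project cuts.

Several related lower bounds are known.

- Chvátal, Cook and Hartmann [8] gave graphs of linear Chvátal rank.
- Dash [10, 11], building on Pudlák [18], proved bounds of the form $2^{n^{\Omega(1)}}$ on the length of lift-and-project and split-cut refutations of certain 0,1 programs.
- Oliveira and Pudlák [17] showed that cutting-plane proofs cannot polynomially simulate Lovász–Schrijver proofs.

None of these results supplies a graph of bounded $N$-rank. A bound on $r(G)$ must cover every facet of every induced subgraph of $G$, so it is not enough to encode a hard program as a face of a stable set polytope. Our graphs come with a complete extended formulation, whose extra variables describe a flow on an expander. A symmetric matrix $Y$ supplies the whole flow at once. A split disjunction, on the other hand, can be satisfied by fixing the flow on only a small part of the expander.

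## 2 Preliminaries

We use the geometric description of $N_0$ from [15]:

$$N_0(P)=\bigcap_{j=1}^n\operatorname{conv}\{x\in P:x_j\in\{0,1\}\}.\tag{1}$$

It gives $\mathrm{SC}(P)\subseteq N_0(P)$. By Farkas' lemma, it also shows that every inequality valid for a nonempty $N_0(P)$ is a sum of at most $n$ lift-and-project cuts. So the exponential bound in Theorem 1(c) persists if arbitrary $N_0$-cuts are counted instead.

The following facts hold for both $N$ and $N_0$ [14, 15].

- A clique inequality on $q\ge2$ nodes is valid after $q-2$ rounds, and $K_q$ has rank exactly $q-2$.
- Deleting a node does not increase the rank, and lowers it by at most one.
- The rank of a disjoint union is the larger of the two ranks.

The facts that we use about bipartite matchings and network flows can be found in [19]. We write $\chi^S$ for the incidence vector of a set $S$, and $\chi^i$ for that of $\{i\}$.

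Our graphs are built from an auxiliary graph $H$. We speak of *vertices* of $H$ and *nodes* of $G$. For $X\subseteq V(H)$, let $\delta(X)$ be the set of edges leaving $X$, and $E[X]$ the set of edges inside $X$.

By Marcus, Spielman and Srivastava [16], repeated 2-lifts of $K_{3,3}$ give, for every $h=6\cdot2^j$, a simple cubic bipartite graph $H$ on $h$ vertices with second largest eigenvalue $\lambda_2\le2\sqrt2$. The standard bound $|\delta(X)|\ge(3-\lambda_2)|X|/2$ for $|X|\le h/2$ (see [13]) then yields

$$|\delta(X)|\ge|X|/12\qquad\text{whenever }|X|\le h/2.\tag{2}$$

We fix such a graph $H$ throughout.

## 3 Graphs of $N$-rank seven

The graph $G$ has a node $y_u$ for each vertex $u$ of $H$. For each edge $e=uv$ of $H$, it has a set $Q_e$ of six nodes, which we list cyclically:

$$m_e,\quad b_{eu},\quad a_{eu},\quad d_e,\quad a_{ev},\quad b_{ev}.$$

Put $B_e:=Q_e\setminus\{d_e\}$. The edges of $G$ are the following.

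1. Two nodes of $Q_e$ are adjacent unless they are cyclically consecutive. So $Q_e$ induces a prism with triangles $\{m_e,a_{eu},a_{ev}\}$ and $\{d_e,b_{eu},b_{ev}\}$.
2. The node $y_u$ is adjacent to $a_{eu}$ and $b_{eu}$ for each edge $e\ni u$.
3. If distinct edges $e,e'$ share a vertex, then every node of $B_e$ is adjacent to every node of $B_{e'}$.

Rule 3 substitutes the sets $B_e$ into the line graph of $H$, an operation whose polyhedral effect was studied by Chvátal [7].

The graph $G$ has $n=10h$ nodes and maximum degree $24$. Its largest cliques have nine nodes, namely one triangle from each of the three sets $B_e$ at a vertex of $H$. The system defining $\mathrm{QSTAB}(G)$ has $O(n)$ inequalities, and each involves at most one node $y_u$.

In the next lemma and theorem, the name of a node also denotes its coordinate in $x$.

**Lemma 2.** *Let $x\in\mathrm{QSTAB}(G)$. Suppose there are numbers $s_{eu}$, one for each incident pair, such that for all edges $e=uv$ and all vertices $u$,*

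$$0\le s_{eu}\le b_{eu},\qquad s_{eu}+s_{ev}\le m_e,\tag{3}$$

$$m_e+d_e+b_{eu}+b_{ev}-s_{eu}-s_{ev}\le1,\tag{4}$$

$$y_u+\sum_{e\ni u}\max\{a_{eu}+s_{eu},\,b_{eu}\}\le1.\tag{5}$$

*Then $x\in\mathrm{STAB}(G)$.*

*Proof.* We construct a random stable set with mean $x$.

Fix $e=uv$. The complement of $G[B_e]$ is the path $a_{eu},b_{eu},m_e,b_{ev},a_{ev}$. Give its edges the weights

$$t(m_eb_{eu}):=s_{eu},\qquad t(a_{eu}b_{eu}):=\min\{a_{eu},\,b_{eu}-s_{eu}\},$$

and likewise at $v$. The *load* of a node is the total weight of the path edges at that node. By (3), the weights are nonnegative and each node $i$ has load at most $x_i$. So $t$ is a fractional matching with node capacities $x_i$.

Augment $t$ along alternating paths until its total weight $|t|$ is maximum. No load decreases in this process. By the max-flow min-cut theorem, $|t|$ is now the minimum $x$-weight of a node cover of the path. Hence

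$$q_e:=x(B_e)-|t|$$

is the $x$-weight of a stable set of the path, that is, of a clique of $G[B_e]$. Rule 3 and the clique inequalities give

$$\sum_{e\ni u}q_e\le1\qquad(u\in V(H)).\tag{6}$$

Define a distribution $\mu_e$ on the stable subsets of $B_e$. Each path edge $ij$ has probability $t(ij)$, each singleton $\{i\}$ has probability $x_i$ minus the load of $i$, and the empty set has probability $1-q_e$. These probabilities sum to one, and the mean of $\mu_e$ agrees with $x$ on $B_e$. Since the loads of $a_{eu}$ and $m_e$ did not decrease,

$$\mu_e(\text{the set meets }\{a_{eu},b_{eu}\})\le\max\{a_{eu}+s_{eu},\,b_{eu}\},\tag{7}$$

$$\mu_e(\text{the set meets }\{m_e,b_{eu},b_{ev}\})\le m_e+b_{eu}+b_{ev}-s_{eu}-s_{ev}.\tag{8}$$

As $H$ is bipartite, (6) gives a random matching of $H$ that contains each edge $e$ with probability $q_e$. For each edge $e$ of this matching, draw a set from $\mu_e$ conditioned on being nonempty. The union $I$ of these sets is stable, and $I\cap B_e$ has distribution $\mu_e$ for every $e$.

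The remaining nodes, $y_u$ and $d_e$, are pairwise nonadjacent. By (5) and (7), or by (4) and (8), each such node $i$ has no neighbour in $I$ with probability at least $x_i$. When this happens, add $i$ with the conditional probability that makes its overall probability $x_i$. The result is a stable set with mean $x$. □

**Theorem 3.** *$N(\mathrm{QSTAB}(G))=\mathrm{STAB}(G)$ and $r(G)=7$.*

*Proof.* Let $P\subseteq\mathrm{FRAC}(G)$ satisfy all clique inequalities on at most six nodes. Let $Y\in M(P)$ with $Y_0=(1,x)$, and write $Y(i,j)$ for the entry in row $i$ and column $j$. The edge inequalities force $Y(i,j)=0$ for adjacent $i,j$. We show that

$$s_{eu}:=Y(b_{eu},m_e)$$

satisfies (3)–(5).

Nonnegativity of $Y_{m_e}$ and $Y_0-Y_{m_e}$ gives $0\le s_{eu}\le b_{eu}$. Applied to $Y_{m_e}$, the inequalities of the edges $b_{eu}b_{ev}$ and $y_ub_{eu}$ give

$$s_{eu}+s_{ev}\le m_e,\qquad Y(y_u,m_e)+s_{eu}\le m_e.$$

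Applied to $Y_0-Y_{m_e}$, the inequality of the triangle $\{d_e,b_{eu},b_{ev}\}$ gives (4).

Now consider $Y_0-Y_{y_u}$. Its zeroth entry is $1-y_u$. For $e\ni u$, it agrees with $x$ at $a_{eu}$ and $b_{eu}$, and its entry at $m_e$ is

$$m_e-Y(m_e,y_u)=m_e-Y(y_u,m_e)\ge s_{eu}.$$

This is the only use of symmetry. Choosing either $\{a_{eu},m_e\}$ or $\{b_{eu}\}$ for each $e\ni u$ produces a clique with at most six nodes. The inequalities of these cliques give (5).

Taking $P=\mathrm{QSTAB}(G)$ and applying Lemma 2 proves the first statement. Taking $P=N^4(G)$ shows that every point of $N^5(G)$ admits a solution of (3)–(5). Since $N^7(G)\subseteq\mathrm{QSTAB}(G)$, Lemma 2 gives $r(G)\le7$. Equality holds because $G$ contains $K_9$. □

This proves Theorem 1(a). Summing (4) over all edges and (5) over all vertices, with the first term of each maximum, cancels the numbers $s_{eu}$ and leaves

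$$x(V(G))\le 5h/2.\tag{9}$$

The nodes $y_u$ and $d_e$ together form a stable set of this size. We denote its incidence vector by $z^0$. Thus $\alpha(G)=5h/2$.

The proof of Theorem 3 shows that (9) is a single $N$-cut once the cliques on at most six nodes are available. A clique inequality is a lift-and-project cut from the edge inequalities and the inequality of a clique with one node fewer. So (9) has a derivation with $O(n)$ $N$-cuts, of which only the last uses symmetry.

### 3.1 A family of maximum stable sets

For $e=uv$, let $R_e:=Q_e\cup\{y_u,y_v\}$. The *labels* of $e$ are seven stable three-node subsets of $R_e$. One is the *idle* label $O_e:=\{y_u,y_v,d_e\}$. The other six form the families $\mathcal T_{uv}$ and $\mathcal T_{vu}$, where

$$\mathcal T_{uv}:=\big\{\{y_u,m_e,b_{ev}\},\ \{y_u,d_e,a_{ev}\},\ \{y_v,a_{eu},b_{eu}\}\big\}.$$

Each family covers every node of $Q_e$ exactly once. Therefore

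$$\sum_{\sigma\in\mathcal T_{uv}}\chi^\sigma-\sum_{\sigma\in\mathcal T_{vu}}\chi^\sigma=\chi^{y_u}-\chi^{y_v}.\tag{10}$$

All our lower bounds rest on this identity. It shows that if a vector $w$ gives the six non-idle labels of $e$ the same weight, then $w(y_u)=w(y_v)$.

A *labelling* $\omega$ assigns a label $\omega_e$ to each edge of $H$. An edge is *active* if its label is not idle and its four adjacent edges are all idle. Define

$$z(\omega):=z^0+\sum_{e\text{ active}}\big(\chi^{\omega_e}-\chi^{O_e}\big).\tag{11}$$

The active edges form a matching, so $z(\omega)$ is the incidence vector of a maximum stable set of $G$.

**Proposition 4.** *Inequality (9) defines a facet of $\mathrm{STAB}(G)$.*

*Proof.* Suppose $w^Tx$ is constant on the maximum stable sets. Changing $z^0$ inside a single $R_e$ shows that the seven labels of $e$ have the same weight, as does the set $\{y_u,y_v,m_e\}$. By (10) and the connectivity of $H$, all $w(y_u)$ equal one number $\lambda$. Comparing the eight sets gives, in turn, $w(a_{eu})=\lambda$, $w(m_e)=w(d_e)$, $w(b_{eu})=\lambda$ and $w(d_e)=\lambda$. So $w$ is a constant vector. □

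## 4 Lower bounds for lift-and-project cuts

### 4.1 The number of rounds

*Proof of Theorem 1(b).* For $J\subseteq V(G)$, let $\mathcal Z_J$ be the set of incidence vectors of maximum stable sets that agree with $z^0$ on $J$. Let $H_J$ be obtained from $H$ by deleting the edges $e$ with $R_e\cap J\ne\emptyset$. At most $3|J|$ edges are deleted.

If $|J|<h/72$, then $H_J$ has a component $C_J$ with more than $h/2$ vertices. Otherwise, summing (2) over the components would show that at least $h/24$ edges were deleted.

Suppose $w^Tx=\beta$ on $\mathcal Z_J$. By (10), $w(y_u)$ is constant over $u\in C_J$. Call an inequality *$J$-heavy* if it is tight on $\mathcal Z_J$ and this constant is positive. If a sum of inequalities valid for $\mathrm{STAB}(G)$ is $J$-heavy, then every summand is tight on $\mathcal Z_J$, and so some summand is $J$-heavy.

Let $P\supseteq\mathrm{STAB}(G)$ be a polytope in the unit cube, and let $|J|+1<h/72$. Suppose some $J$-heavy inequality is valid for $N_0(P)$. By (1), there is a $J$-heavy lift-and-project cut for $P$, say for the variable $x_j$. This cut is valid on $P\cap\{x:x_j=z^0_j\}$. By linear programming duality, it becomes valid for $P$ after a suitable multiple of $x_j-z_j^0$ is added to its left side. The new inequality is $(J\cup\{j\})$-heavy, because $C_{J\cup\{j\}}\subseteq C_J$ and only one coefficient has changed.

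Now suppose $N_0^k(\mathrm{QSTAB}(G))=\mathrm{STAB}(G)$ with $k<h/72=n/720$. Inequality (9) is $\emptyset$-heavy. After $k$ of the above steps, we obtain a $J$-heavy inequality valid for $\mathrm{QSTAB}(G)$, with $|J|\le k$. Then one of the defining inequalities of $\mathrm{QSTAB}(G)$ is $J$-heavy. This is impossible, as each of them involves at most one $y_u$. □

### 4.2 The number of cuts

A lower bound on the number of rounds does not exclude a short derivation that reuses its cuts. To exclude one, we use bottleneck counting in the manner of Haken [12], with the device of selecting a line of intermediate complexity (see [5]). The objects counted here are the maximum stable sets at which an inequality is tight.

For a vector $w$, put $U(w):=\{u:w(y_u)>0\}$. Call the inequality $w^Tx\le\beta$ *balanced* if $h/6\le|U(w)|\le5h/6$. Choose a random labelling $\omega$ with independent labels, where the idle label has probability $1/2$ and each other label has probability $1/12$.

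**Lemma 5.** *A balanced inequality valid for $\mathrm{STAB}(G)$ is tight at $z(\omega)$ with probability at most $(191/192)^{h/936}$.*

*Proof.* Let the inequality be $w^Tx\le\beta$. By (2), the set $\delta(U(w))$ has at least $h/72$ edges. For each such edge $e=uv$ we have $w(y_u)\ne w(y_v)$. So by (10), $e$ has non-idle labels $\sigma_e,\tau_e$ with $w(\sigma_e)<w(\tau_e)$.

If $e$ is active with label $\sigma_e$, then changing this label to $\tau_e$ gives a stable set of larger weight. In that case the inequality is not tight at $z(\omega)$. This event has probability $\frac1{12}\cdot\frac1{16}=\frac1{192}$, and it depends only on the labels of $e$ and its four adjacent edges.

Each of these five-edge sets meets at most $12$ of the others. So we can greedily choose at least $h/(72\cdot13)=h/936$ disjoint ones, and their events are independent. □

*Proof of Theorem 1(c).* Only the lower bound remains. Consider a derivation of (9) from $\mathrm{QSTAB}(G)$ by split cuts whose vectors $\pi$ have at most $h/6=n/60$ nonzero entries. Append (9) as a last cut, with $\pi=0$ and $\pi_0=0$. List the initial inequalities and then the cuts, in order, as

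$$w_i^Tx\le\beta_i\qquad(i=1,\dots,L).$$

All of them are valid for $\mathrm{STAB}(G)$.

Consider a cut, with index $j$, and one side of its disjunction, written as $\rho^Tx\le\rho_0$. If this side meets the polytope of the earlier inequalities, then linear programming duality gives multipliers $\lambda_i,\nu\ge0$ with

$$w_j=\sum_{i<j}\lambda_iw_i+\nu\rho,\qquad\beta_j\ge\sum_{i<j}\lambda_i\beta_i+\nu\rho_0.\tag{12}$$

Fix one choice of multipliers for each such side. Let $\mathcal L$ be the collection of all resulting partial sums

$$\sum_{i\le\ell}\lambda_iw_i^Tx\le\sum_{i\le\ell}\lambda_i\beta_i\qquad(\ell<j).$$

Then $|\mathcal L|\le2L^2$, and all members of $\mathcal L$ are valid for $\mathrm{STAB}(G)$.

We claim that at the incidence vector $z$ of any maximum stable set, some balanced member of $\mathcal L$ is tight. Let $j$ be the first index with $w_j^Tz=\beta_j$ and $|U(w_j)|\ge h/2$. It exists because (9) qualifies. It is the index of a cut, since initial inequalities have $|U(w_i)|\le1$.

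Take (12) for the side containing $z$. Evaluating at $z$ shows that every inequality $i$ with $\lambda_i>0$ is tight at $z$. Hence all the partial sums are tight at $z$. By the choice of $j$, each such $i$ also has $|U(w_i)|<h/2$.

The vector $\sum_{i<j}\lambda_iw_i$ differs from $w_j$ in at most $h/6$ coordinates, so its set $U$ has at least $h/3$ vertices. Take the first partial sum with $|U|\ge h/3$. Since $U(w+w')\subseteq U(w)\cup U(w')$, this sum has $|U|<h/3+h/2=5h/6$. It is balanced, which proves the claim.

Lemma 5 and the union bound now give

$$1\le2L^2\,(191/192)^{h/936}.$$

Only $O(n)$ of the $L$ inequalities are initial. So the derivation has $2^{\Omega(n)}$ cuts. □

## 5 The gap after linearly many rounds of split cuts

We now prove Theorem 1(d). As in [6, 8], we exhibit a family of fractional points, each protected from the next round by other members of the family. As in [1], we restore expansion after each step. The points are means of maximum stable sets with extra weight on the nodes $y_u$. Identity (10) lets us move this extra weight away from any place that a disjunction examines.

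Assume $h\ge48\cdot384$. Choose $\eta\in[1/48,1/24]$ so that $\eta h/384$ is an integer. Put

$$\Phi(X):=|\delta(X)|-\eta|X|.$$

By (2),

$$\Phi(X)\ge|\delta(X)|/2\ge|X|/24\qquad\text{whenever }|X|\le h/2.\tag{13}$$

Call $S\subseteq V(H)$ *closed* if $|S|\le h/2$ and $\Phi(X)\ge\Phi(S)$ for all $X\supseteq S$ with $|X|\le h/2$. The empty set is closed.

A *flow* $f$ assigns numbers $f(u,v)=-f(v,u)\in[-1,1]$ to the ordered pairs of adjacent vertices. Its net outflow at $u$ is $\partial f(u):=\sum_vf(u,v)$. A flow defines a random labelling with independent labels. The idle label has probability $1/2$, and each label in $\mathcal T_{uv}$ has probability $(2+f(u,v))/24$. Every label thus has probability at least $1/24$.

For an assignment $\omega$ of labels to $E[S]$, define

$$p(S,\omega,f):=\mathbb E_f[\,z\mid\omega\,]+\frac1{384}\sum_{u\in V(H)}\big(\eta-\partial f(u)\big)\chi^{y_u}.\tag{14}$$

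The first term is the mean of (11) over the random labelling, conditioned on extending $\omega$. It lies in $\mathrm{STAB}(G)$. We call $(S,\omega,f)$ a *state* if $S$ is closed and $\partial f(u)=\eta$ for all $u\in S$.

**Lemma 6.** *The point $p(S,\omega,f)$ does not depend on the values of $f$ on the edges of $H-S$.*

*Proof.* Let $e=uv$ be an edge of $H-S$. Neither $e$ nor any adjacent edge lies in $E[S]$.

In (11), the terms of other edges involve the label of $e$ only through the event that it is idle. This event always has probability $1/2$. The four edges adjacent to $e$ are all idle with probability $1/16$. So by (10), the mean of the term of $e$ is a fixed vector plus

$$\frac1{16}\cdot\frac{f(u,v)}{24}\,(\chi^{y_u}-\chi^{y_v}).$$

This cancels the contribution of $f(u,v)=-f(v,u)$ to the sum in (14). □

**Lemma 7.** *Let $(S,\omega,f)$ be a state, and let $W\subseteq V(H)$ satisfy $\Phi(S)+3|W|\le h/96$. Then there are a closed set $S'\supseteq S\cup W$ and a flow $f'$ such that*

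*(i) $\Phi(S')\le\Phi(S)+3|W|$, and $H-S'$ is connected;*

*(ii) $\partial f'=\eta$ on $S'$, and $p(S,\omega,f')=p(S,\omega,f)$.*

*Proof.* By (13), $|S|\le h/4$ and $|W|\le h/288$, so $|S\cup W|\le h/2$. Choose $S'$ to minimize $\Phi$ among the supersets of $S\cup W$ of size at most $h/2$. Then $S'$ is closed, and

$$\Phi(S')\le\Phi(S\cup W)\le\Phi(S)+3|W|.$$

By (13), $|S'|\le h/4$ and $|\delta(S')|\le h/48$.

Suppose $H-S'$ is disconnected. Then it has a component $D$ with $|D|\le h/2$, and (2) gives $|D|\le12|\delta(S')|\le h/4$. So $|S'\cup D|\le h/2$ and $\Phi(S'\cup D)<\Phi(S')$. This contradicts the closedness of $S'$ and proves (i).

For (ii), keep $f'=f$ on the edges meeting $S$. On $H-S$, we need a flow whose net outflow at each $u\in S'\setminus S$ is

$$\varphi(u):=\eta-\sum_{v\in S:\,uv\in E(H)}f(u,v).$$

Nothing is required outside $S'$. By the max-flow min-cut theorem, such a flow exists if, for each $X\subseteq S'\setminus S$, at least $|\varphi(X)|$ edges of $H-S$ leave $X$.

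Let $i_X$ be the number of edges between $X$ and $S$, and $o_X$ the number of other edges leaving $X$. As $S$ is closed,

$$0\le\Phi(S\cup X)-\Phi(S)=o_X-i_X-\eta|X|.$$

Hence $|\varphi(X)|\le\eta|X|+i_X\le o_X$, and $f'$ exists. By Lemma 6, the point is unchanged. □

In the setting of Lemma 7, extend $\omega$ to a random assignment $\omega'$ on $E[S']$, distributed according to $f'$. Each $(S',\omega',f')$ is a state, and

$$p(S,\omega,f)=\mathbb E_{\omega'}\,p(S',\omega',f').\tag{15}$$

Put $\kappa:=24^{13}$, $C:=1014\kappa$ and $P_k:=\mathrm{SC}^k(\mathrm{QSTAB}(G))$. We make no attempt to optimize the constants.

**Theorem 8.** *If $(S,\omega,f)$ is a state and $\Phi(S)+C(k+1)\le h/96$, then $p(S,\omega,f)\in P_k$.*

*Proof.* Write $p:=p(S,\omega,f)$. We use induction on $k$.

Let $k=0$. A defining inequality of $\mathrm{QSTAB}(G)$ involves at most one node $y_u$. Apply Lemma 7 with $W=\{u\}$, or with $W=\emptyset$ if there is no such node. On the support of the inequality, $p$ then agrees with $\mathbb E_{f'}[z\mid\omega]\in\mathrm{STAB}(G)$. So $p$ satisfies the inequality.

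Let $k\ge1$, and fix a disjunction $(\pi,\pi_0)$. We must write $p$ as a convex combination of points of $P_{k-1}$ that satisfy the disjunction. By induction $p\in P_{k-1}$, so we may assume $\pi_0<\pi^Tp<\pi_0+1$.

Below we apply Lemma 7 with $|W|\le338\kappa=C/3$. For such $W$, the induction hypothesis places every point $p(S',\omega',f')$ in $P_{k-1}$.

Call an edge $e\notin E[S]$ *sensitive* if there are two labellings of $H$ that extend $\omega$, differ only at $e$, and give different values of $\pi^Tz$.

*Case 1: there are fewer than $169\kappa$ sensitive edges.* Apply Lemma 7 with $W$ the set of their ends, and fix $\omega'$. No edge outside $E[S']$ is sensitive, so $\pi^Tz$ takes one integer value on all labellings that extend $\omega'$.

Let $uv$ be an edge of $H-S'$. Its adjacent edges lie outside $E[S]$, so they can all be made idle in a labelling that extends $\omega$. Since $uv$ is not sensitive, its labels all have the same $\pi$-weight. By (10), $\pi(y_u)=\pi(y_v)$.

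As $H-S'$ is connected, $\pi(y_u)$ equals one integer $\lambda$ for all $u\notin S'$. The numbers $\eta-\partial f'(u)$ vanish on $S'$ and sum to $\eta h$. Therefore

$$\pi^Tp(S',\omega',f')\in\mathbb Z+\lambda\,\frac{\eta h}{384}=\mathbb Z.$$

So every point in (15) satisfies the disjunction.

*Case 2: there are at least $169\kappa$ sensitive edges.* Let $A_e$ be the set of edges at distance at most two from $e$ in the line graph of $H$. It has at most $13$ members, and it meets $A_{e'}$ for at most $169$ edges $e'$. Choose a set $F$ of $\kappa$ sensitive edges whose sets $A_e$ are pairwise disjoint. Apply Lemma 7 with $W$ the set of all ends of edges in these sets, so that $|W|\le26\kappa$.

By (11), the change in $z$ caused by relabelling $e$ depends only on the labels in $A_e$. So for each $e\in F$ there are assignments $\sigma_e,\tau_e$ to $A_e\setminus E[S]$, differing only at $e$, with the following property. In every labelling that extends $\omega$, replacing $\sigma_e$ by $\tau_e$ changes $z$ by the same integer vector $\Delta_e$, and $\pi^T\Delta_e\ge1$. This replacement also changes $p(S',\omega',f')$ by $\Delta_e$.

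Each of $\sigma_e$ and $\tau_e$ occurs in $\omega'$ with probability at least $24^{-13}=1/\kappa$. Modify $\omega'$ as follows: for each $e\in F$, whenever $\sigma_e$ occurs, replace it by $\tau_e$ with probability $1/(\kappa\Pr[\sigma_e])$. The replacements do not interfere, because the sets $A_e$ are disjoint. The mean in (15) then becomes

$$p^+:=p+\frac1\kappa\sum_{e\in F}\Delta_e.$$

Exchanging the roles of $\sigma_e$ and $\tau_e$ gives the mean $p^-:=2p-p^+$. Both points lie in $P_{k-1}$ by convexity. Finally,

$$\pi^Tp^+\ge\pi^Tp+1>\pi_0+1,\qquad\pi^Tp^-\le\pi^Tp-1<\pi_0,$$

and $p$ is their midpoint. □

*Proof of Theorem 1(d).* Apply Theorem 8 to the state with $S=\emptyset$ and $f=0$. Its point lies in $P_k$ for all $k\le h/(96C)-1$. By (14), its coordinates sum to

$$\alpha(G)+\frac{\eta h}{384}\ge\Big(1+\frac1{46080}\Big)\alpha(G).$$

The statement about $g_k$ follows from $P_k\subseteq N_0^k(G)$ and Theorem 3. □

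## 6 Polyhedral graph ranks and open questions

Once the $N$-rank is at least seven, the inequality $r\le r_0$ is the only relation between the two ranks.

**Corollary 9.** *For all integers $7\le k\le\ell$, there is a graph on $O(\ell)$ nodes with $N$-rank $k$ and $N_0$-rank $\ell$.*

*Proof.* Theorem 1 gives a graph on $O(\ell)$ nodes with $N$-rank $7$ and $N_0$-rank at least $\ell$. Delete nodes one at a time until the $N_0$-rank equals $\ell$. The $N$-rank stays at most $7$. Now add a disjoint copy of $K_{k+2}$. □

Two questions remain open. The first concerns the constant seven, which comes from the cliques of size nine. Starting from the clique relaxation, our separation is already between one round and linearly many. Starting from $\mathrm{FRAC}(G)$, can a graph of $N$-rank two have linear $N_0$-rank?

The second concerns Theorem 1(c). Its proof uses the exact right-hand side $\alpha(G)$ and the bound on the support of $\pi$. It therefore does not cover derivations of slightly weaker inequalities, or derivations by unrestricted split or Chvátal–Gomory cuts. For these, Theorem 1(d) gives a linear bound on the number of rounds. We do not know whether they also need exponentially many cuts.
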